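# A square-root law for subsampled Langevin dynamics with convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling samplers pay for the noise in their gradient estimates. If $\Lambda$ is the size of this noise on the scale of the posterior, the available general guarantees read about $\Lambda^2$ observations per sample. We show that when each loss term is convex, $\Lambda$ observations per effective sample suffice after a pilot run, up to a subpolynomial factor. No smoothness, strong convexity or approximate normality is assumed. The exponent is optimal among all Markov kernels with polynomial preprocessing. If only the sum of the losses is convex, order $\Lambda^2$ observations can be necessary, up to logarithms. The main tool is a Poincaré inequality of Kannan–Lovász–Simonovits type in which convex functions replace linear coordinates.

## 1 Introduction

A Markov chain for a posterior built from $N$ observations is expensive if every transition reads the whole dataset. Stochastic Gradient Langevin Dynamics (SGLD) [22] reads a random minibatch instead. The basic question about such methods is how many observations must be read to obtain one new sample.

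Brosse, Durmus and Moulines [3] showed that SGLD with the usual step size stays far from the posterior, and that retuning it costs order $N$ per sample; see also [19]. Control variates at the mode (SGLDFP, [1, 19]) remove this dependence on $N$ when the losses are smooth and their sum is strongly convex. Bardenet, Doucet and Holmes [2] asked for subsampling methods that work outside the nearly Gaussian regime. Johndrow, Pillai and Smith [12] proved lower bounds on the data used by subsampling chains, and pointed to heavier preprocessing as a possible escape.

Later work has improved the dependence on the accuracy, but the cost remains quadratic in the gradient noise. For an average of $G$-Lipschitz convex terms and an $m$-strongly convex regularizer, Gopi, Lee and Liu [10] use $\tilde O(G^2/m)$ terms. For light-tailed gradient noise of size $\sigma$, the bound of Chen, Chewi, Daskalakis and Rakhlin [5] contains $\sigma^2/m$. For smooth finite sums in dimension $d$ with condition number $\kappa$ and known mode, Lee, Shen and Tian [16] use $\tilde O(\kappa^2d)$ terms; see [8] for recent bounds on SGLDFP itself. Quadratic batch sizes are necessary within a class of minibatch Metropolis–Hastings algorithms [24].

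We prove that **for convex losses the cost is linear in the noise**, up to a subpolynomial factor. The noise level $\Lambda$ is affine invariant and involves only first derivatives. For Lipschitz losses with posterior variance of order $1/N$, the cost falls from $N$ to $N^{1/2+o(1)}$ without any smoothness. We also prove that the linear rate is optimal and that it requires convexity of the individual terms.

As in [12], cost means the number of observations read. Our sampler runs a diffusion on each minibatch, and we do not claim that its arithmetic cost is of order $\Lambda$. The guarantee concerns warm starts and effective sample size.

Several ingredients are borrowed.

- The Poisson auxiliary variables are those of Zhang and De Sa [25], which Yuan and Wang [23] combined with gradient proposals.
- Representing an observation by its losses at pilot draws comes from Hilbert coresets [4]. Ridge regression control variates appear in optimization in [20].
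- The Poincaré inequality adapts Eldan's stochastic localization [9] and Chen's bootstrap [6] to Poisson observations, in the spirit of [7]. Third moments are handled as in [6, 11, 15], and Klartag's theorem [14] is an input.
- The lower bounds use Gaussian fields and an energy test, as Zhou and Suzuki [26] do for full-gradient sampling.

Section 2 gives the assumptions and the algorithm. Section 3.1 states the upper bound, Section 3.2 the Poincaré inequality and Section 3.3 the lower bounds. Section 4 evaluates $\Lambda$ in three examples.

## 2 Preliminaries

Let $\pi\propto e^{-U}$ on $\mathbb R^d$, with $U=\sum_{i=0}^NU_i$. The prior term $U_0$ is known. *Reading* observation $i\ge1$ gives access to $U_i$. The letters $C,c$ denote positive absolute constants, and $[t]_B$ is the projection of $t$ on $[-B,B]$. For $G\succ0$ we write $|v|_G^2=\langle v,Gv\rangle$. Gradients are understood almost everywhere.

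**H1.** Each $U_i:\mathbb R^d\to\mathbb R$ is convex, and $e^{-U}$ is integrable.

**H2($p$).** We are given a matrix $\Sigma\succeq\operatorname{Cov}(\pi)$, vectors $b_i$ and numbers $\lambda_i>0$ such that
$$\Big(\int|\nabla U_i-b_i|_\Sigma^p\,\mathrm d\pi\Big)^{1/p}\le\lambda_i\quad(1\le i\le N),\qquad \Lambda:=\sum_{i=1}^N\lambda_i\ge1 .$$

To interpret $\Lambda$, draw $I=i$ with probability $\lambda_i/\Lambda$. Then
$$\nabla U_0+\sum_jb_j+\frac{\Lambda}{\lambda_I}(\nabla U_I-b_I)$$
is unbiased for $\nabla U$, and its last term has $L^p$ size at most $\Lambda$. SGLD corresponds to $b_i=0$, and SGLDFP to $b_i=\nabla U_i(\theta^\star)$, where $\theta^\star$ is the mode.

For a Markov kernel $R$, define
$$\operatorname{err}(R)=\sup_{|\varphi|\le1}\|R\varphi-\pi(\varphi)\|_{L^2(\pi)} .$$
Suppose $\operatorname{err}(R)\le\varepsilon$. Then $\|\mu R-\pi\|_{\rm TV}\le\sqrt w\,\varepsilon$ whenever $\mu\le w\pi$. Moreover, for the chain $(\theta_k)$ started from $\pi$, the law of $\theta_k$ is within $k\varepsilon$ of $\pi$. Expanding the square gives, for $|\varphi|\le1$,
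$$\mathbb E\Big[\Big(\frac1n\sum_{k=1}^n\varphi(\theta_k)-\pi(\varphi)\Big)^2\Big]\le\frac{\operatorname{Var}_\pi\varphi}{n}+Cn\varepsilon .$$
Each transition therefore yields one effective sample.

We describe the algorithm in coordinates where $\Sigma=\mathrm I$.

**Pilot run.** Put $M=\lceil16p\Lambda\rceil$ and $\tau=1/\Lambda$. Draw $y_0,\dots,y_M,y'$ independently from $\pi$. Independently, draw $M$ *landmark* indices $c_1,\dots,c_M$ with probabilities $\lambda_i/\Lambda$. Define
$$h_i(x)=\frac{U_i(x)-U_i(y_0)-\langle b_i,x-y_0\rangle}{\lambda_i},\qquad \beta_i=\frac{\big([h_i(y_k)]_{p^2}\big)_{1\le k\le M}}{p^2\sqrt M},$$
so that $|\beta_i|\le1$. We predict $h_i(x)$ by ridge regression on the landmarks:
$$\hat{\mathsf C}=\frac1M\sum_j\beta_{c_j}\beta_{c_j}^{\mathsf T},\qquad \hat z(x)=(\hat{\mathsf C}+\tau)^{-1}\frac1M\sum_jh_{c_j}(x)\beta_{c_j}.$$
The centered residuals are
$$e_i(x)=h_i(x)-h_i(y')-\langle\beta_i,\hat z(x)-\hat z(y')\rangle .$$
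With $V_0(x)=U_0(x)+\langle\sum_ib_i,x\rangle$ and $\bar\beta=\sum_i\lambda_i\beta_i$,
$$U=V_0+\langle\bar\beta,\hat z\rangle+\sum_i\lambda_ie_i+\text{constant}.\tag{1}$$
We store the pilot draws, the landmark indices, $\sum_ib_i$ and $\bar\beta$. Evaluating $e_i$ then requires only observation $i$ and the landmarks.

**Transition $R_K$ from $x$.** The kernel has one parameter $K$. Write $\bar e_i=[e_i]_{K/2}$.

1. Draw a Poisson$(2K\Lambda)$ number of independent indices with probabilities $\lambda_i/\Lambda$. If there are more than $4K\Lambda$, return $x$.
2. Keep each drawn index $i$ with probability $(K-\bar e_i(x))/(2K)$. Call the resulting multiset $S$.
3. Starting at $x$, run $\mathrm dX_t=-\nabla W_S(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$ for time $K$, where
$$W_S=V_0+\langle\bar\beta,\hat z\rangle-\sum_{i\in S}\log(K-\bar e_i).$$
Return the endpoint, or $x$ in case of explosion.

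The drift is locally bounded, so the diffusion is well defined up to explosion. Discretizing it reads no further data.

## 3 Results

### 3.1 Observations read per sample

**Theorem 1.** *There are absolute constants $C_0,C_1$ with the following property. Let $\varepsilon\in(0,1)$, and assume H1 and H2($p$) for an integer $p\ge C_0\log(2Nd\Lambda/\varepsilon)$. Set*
$$K=\exp\big(C_1\sqrt{p\log p}\big).$$
*The kernel $R=(R_K)^p$ reads at most $5pK\Lambda$ observations. With probability at least $1-\varepsilon$ over the pilot run, $\operatorname{err}(R)\le\varepsilon$.*

*Proof.* See Appendix A. ∎

For $p$ of order $\log(2Nd\Lambda/\varepsilon)$, the cost is
$$\Lambda\cdot(Nd\Lambda/\varepsilon)^{o(1)} .$$
The pilot draws need not be exact. Their total variation errors add to the failure probability, and sufficiently accurate draws can be produced by general log-concave samplers [17].

The reason for the gain is as follows. A minibatch of about $\Lambda$ terms already represents the posterior without bias. The chain can still be slow, because $S$ may carry too much information about the current point. Regression removes the directions in which $(h_i(x))_i$ has large variance. It remains to prove that no *nonlinear* function of the residuals is slow, and this is where convexity enters.

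### 3.2 A Poincaré inequality for convex features

**Theorem 2.** *Let $\mathcal K\subset\mathbb R^n$ be a convex body and $V$ a convex function on $\mathcal K$. Let $g_1,\dots,g_N$ be convex and $1$-Lipschitz on $\mathbb R^n$, and let $\lambda_i>0$. Define*
$$\nu\propto e^{-V-\sum_i\lambda_ig_i}\mathbf 1_{\mathcal K},\qquad F(x)=\big(x,(\sqrt{\lambda_i}\,g_i(x))_i\big),\qquad G=\mathrm I+\sum_i\lambda_i\nabla g_i\nabla g_i^{\mathsf T}.$$
*Suppose that $B\ge1$, that $|g_i|\le B$ on $\mathcal K$, and that $\operatorname{Cov}_\nu(F)\preceq B\,\mathrm I$. Let $p\ge C$ be an integer such that $n$, $N$, $B$, $\sum_i\lambda_i$ and $\operatorname{diam}\mathcal K$ are at most $e^p$. Then every Lipschitz $\varphi$ satisfies*
$$\operatorname{Var}_\nu\varphi\le B^4e^{C\sqrt{p\log p}}\int|\nabla\varphi|^2_{G^{-1}}\,\mathrm d\nu+e^{-p}\|\varphi\|_\infty^2 .$$

*Proof.* See Appendix B. ∎

The metric $G$ is the pullback of the Euclidean metric by $F$. For linear $g_i$, the law of $F$ is log-concave and the statement follows from [14]. In general this law lives on a curved graph and is not log-concave. The theorem says that its covariance still controls its Poincaré constant, up to the small additive term.

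### 3.3 Lower bounds

A *$(T,q)$-procedure* has two stages, both randomized, adaptive and computationally unrestricted. The first makes at most $T$ evaluations of pairs $(U_i(x),\nabla U_i(x))$ and stores everything it sees. The second defines a Markov kernel $R$: given the stored information and a point, it reads at most $q$ observations and returns a point. Both stages know $U_0$ and the quantities in H2.

The procedure is *valid* on a family of datasets if, on each of them, $\operatorname{err}(R)\le1/100$ with probability at least $1/2$.

**Theorem 3.** *Let $T$ be sufficiently large, $N\le T$ and $2\le p\le\log^6T$.*

*i) There is a family in dimension $\lceil N^2\log^6T\rceil$ satisfying H1 and H2($p$), with $\Lambda\le CN\log^3T$, on which every valid procedure has*
$$q\ge N\ge c\Lambda/\log^3T .$$

*ii) There is a family in dimension $\lceil\log^6T\rceil$ satisfying H2($p$), with $U$ strongly convex and $\Lambda\le C\sqrt N\log^2T$, on which every valid procedure has*
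$$q\ge N/\log^7T\ge c\Lambda^2/\log^{11}T .$$

*Proof.* See Appendix C. ∎

Take $T$ to be any large power of $N$. Part i) shows that the exponent of $\Lambda$ in Theorem 1 is optimal. Part ii) shows that H1 cannot be replaced by log-concavity of the posterior.

## 4 Examples

**Lipschitz losses.** Suppose that each $U_i$, $i\ge1$, is convex and $L$-Lipschitz, and that $\operatorname{Cov}(\pi)\preceq(v/N)\mathrm I$. With $b_i=0$ we may take $\Lambda=1\vee L\sqrt{vN}$. For fixed $L,v$ and polynomially bounded $d,1/\varepsilon$, a quadratic cost is of order $N$. Theorem 1 gives $N^{1/2+o(1)}$.

**Median regression.** Let $U_i(\theta)=|Y_i-\langle a_i,\theta\rangle|$. Let $r_i$ be the residual, and $b_i$ a subgradient, at the posterior mean. Suppose that $|a_i|_\Sigma\le\sigma:=\sqrt{\alpha_1d/N}$, and that $\#\{i:|r_i|\le t\}\le\alpha_2Nt$ for all $t\ge\sigma$.

By the log-concave tail bound [18], residual $i$ changes sign with posterior probability at most $e^{1-|r_i|/\sigma}$. Hence $\lambda_i=6\sigma e^{-|r_i|/(p\sigma)}$ is admissible, and $\sum_i\lambda_i\le12\alpha_1\alpha_2pd$. The cost is $d\,(Nd/\varepsilon)^{o(1)}$, although the losses are piecewise linear.

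**Smooth losses.** As in [3], suppose that each $U_i$ is convex with $\tilde L$-Lipschitz gradient, and that $U$ is $m$-strongly convex. Put $\kappa=(N+1)\tilde L/m$, $\Sigma=\mathrm I/m$ and $b_i=\nabla U_i(\theta^\star)$.

Let $D_i$ be $U_i$ minus its tangent at $\theta^\star$. Then $|\nabla D_i|^2\le2\tilde LD_i$, so $\sqrt{D_i}$ is $\sqrt{\tilde L/2}$-Lipschitz. Gaussian concentration gives
$$\|\sqrt{D_i}\|_{L^p(\pi)}\le\sqrt{\pi(D_i)}+C\sqrt{p\tilde L/m}.$$
Since $\sum_i\pi(D_i)\le\pi(U)-U(\theta^\star)\le d$, we obtain $\Lambda\le\sqrt{2\kappa d}+C\kappa\sqrt p$.

## A Proofs of Section 3.1

We use the following facts here and in Appendix B.

**(F1)** A log-concave measure on $\mathbb R^n$ has Poincaré constant at most $C\log(2n)\|\operatorname{Cov}\|$ [14]. A Poincaré inequality with constant $c_P$ implies $\|f-\mathbb Ef\|_p\le Cp\sqrt{c_P}\,\|\nabla f\|_p$ for $p\ge2$. Under a log-concave measure, a seminorm exceeds $t$ times its $L^2$ norm with probability at most $Ce^{-ct}$ (Borell's lemma).

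**(F2)** Let $J$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $r$. For $\rho>0$,
$$\mathbb P\big(J+\rho\not\succeq\tfrac12(\mathbb EJ+\rho)\big)\le ne^{-\rho/(8r)},\qquad \mathbb P\big(J\not\preceq8(\mathbb EJ+\rho)\big)\le ne^{-8\rho/r}.$$
This is the matrix Chernoff bound [21], after splitting $\rho\mathrm I$ into small deterministic summands and conjugating by $(\mathbb EJ+\rho)^{-1/2}$. Binomial approximation extends it to Poisson sums.

In this appendix, *polynomial* means at most $C(Nd\Lambda p)^C$, and *negligible* means at most $C(Nd\Lambda)^Ce^{-cp}$. Negligibility is preserved by fixed positive powers, and by multiplication by polynomial factors or fixed powers of $K$. We choose $C_0$ last, so that each negligible quantity is as small as required.

By Markov's inequality, a quantity whose expectation over the pilot run is negligible is itself negligible outside an event of negligible probability. We discard such pilot events as they arise. We translate so that $\pi$ is centered.

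### A.1 A Poincaré inequality on an enlarged space

For $z\in\mathbb R^M$, put $g_i(x,z)=h_i(x)-\langle\beta_i,z\rangle$. Unlike $e_i$, this function is convex.

**Proposition 4.** *Outside a negligible pilot event, there are a probability measure $\hat\pi$ on $\mathbb R^{d+M}$ with first marginal $\pi$, and a matrix field $G\succeq\mathrm I$, with the following properties.*

*i) Outside a $\hat\pi$-negligible set, $\max_i|\nabla g_i|\le4$ and $G=\mathrm I+\sum_i\lambda_i\nabla g_i\nabla g_i^{\mathsf T}$.*

*ii) For some $A=e^{C\sqrt{p\log p}}$, some negligible $\eta$, and all bounded $\varphi\in H^1(\pi)$,*
$$\operatorname{Var}_\pi\varphi\le A\int|(\nabla\varphi,0)|^2_{G^{-1}}\,\mathrm d\hat\pi+\eta\|\varphi\|_\infty^2 .\tag{2}$$

*Proof.* **Step 1: the lift.** By H2, $\|\nabla h_i\|_p\le1$. By (F1), $\|h_i-\pi(h_i)\|_p\le Cp^{3/2}$. Since $h_i(y_0)=0$ and $y_0\sim\pi$, we may assume that $|\pi(h_i)|\le Cp^{3/2}$ for all $i$. Thus, outside a $\pi$-negligible set,
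$$|h_i|\le p^2\quad\text{and}\quad|\nabla h_i|\le3\qquad\text{for all }i.\tag{3}$$

Equip $\mathbb R^N$ with the inner product with weights $\lambda_i/\Lambda$. Put
$$\bar h=([h_i]_{p^2})_i,\qquad \mathsf Bz=(\langle\beta_i,z\rangle)_i,\qquad \mathsf C=\mathsf B^*\mathsf B .$$
The operator $\mathsf B\mathsf B^*$ is the average of $p^{-4}\bar h(y_k)\otimes\bar h(y_k)$ over $1\le k\le M$. By (F2) we may assume
$$\pi(\bar h\otimes\bar h)\preceq2p^4(\mathsf B\mathsf B^*+\tau).\tag{4}$$

Define
$$\zeta(u)=(\mathsf C+\tau)^{-1}\mathsf B^*u,\qquad Q(u,z)=\frac{\Lambda}{2p^2}|z-\zeta(u)|^2_{\mathsf C+\tau},$$
$$\hat V(x,z)=V_0(x)+\sum_i\lambda_ih_i(x)+Q(h(x),z),\qquad\hat\pi\propto e^{-\hat V}.$$
Under $\hat\pi$ we have $x\sim\pi$ and $z=\zeta(h(x))+\omega$, where $\omega\sim\mathcal N(0,p^2\tau(\mathsf C+\tau)^{-1})$ is independent of $x$.

We have $\zeta(u)=\mathsf B^*(\mathsf B\mathsf B^*+\tau)^{-1}u$ and $u-\mathsf B\zeta(u)=\tau(\mathsf B\mathsf B^*+\tau)^{-1}u$. Using (4), the second-moment operators of
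$$\zeta(\bar h),\qquad \bar h-\mathsf B\zeta(\bar h),\qquad \omega,\qquad \mathsf B\omega$$
have norms at most $2p^4$, $2p^4\tau$, $p^2$ and $p^2\tau$, respectively. Recall that $\Lambda\tau=1$. On the set (3), the vector
$$\big(x,z,(\sqrt{\lambda_i}g_i)_i\big)\tag{5}$$
therefore coincides with a random vector whose Euclidean second-moment matrix has norm at most $Cp^4$.

**Step 2: convexification.** Define
$$\tilde h_i(x)=\inf_y\{h_i(y)+3|x-y|\},\qquad\Psi(u,z)=\inf_{u'\ge u}\Big\{Q(u',z)+\frac12\sum_i\lambda_iu_i'\Big\},$$
where the order is coordinatewise. The function $\tilde h_i$ is convex, $3$-Lipschitz, and equal to $h_i$ on (3). The function $\Psi$ is finite, jointly convex and nondecreasing in $u$. Hence
$$\tilde V=V_0+\frac12\sum_i\lambda_i\tilde h_i+\Psi(\tilde h,z)$$
is convex.

The infimum defining $\Psi$ is attained at $u'=u$ whenever $\partial_{u_i}Q\ge-\lambda_i/2$ for all $i$. At $u=h(x)$,
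$$\partial_{u_i}Q=-\lambda_ip^{-2}\langle\beta_i,\omega\rangle,$$
and $\langle\beta_i,\omega\rangle$ is centered Gaussian with variance at most $p^2$. So $\tilde V=\hat V$ outside a $\hat\pi$-negligible set. Their gradients agree almost everywhere on the set where they are equal.

Choose a centered ball $\mathcal K_0$ of polynomial radius with $\hat\pi$-negligible complement. It exists by (F1), (3) and Gaussian tails. The convex function $\tilde V-V_0$ is polynomially bounded on $2\mathcal K_0$, so it has a polynomial Lipschitz constant on $\mathcal K_0$. Also, $\nabla(\hat V-V_0)$ has polynomial $L^4(\hat\pi)$ norm. By Cauchy–Schwarz,
$$\int_{\mathcal K_0}|\nabla(\hat V-\tilde V)|^2\,\mathrm d\hat\pi\quad\text{is negligible.}\tag{6}$$

Let $\nu_0=\hat\pi(\cdot\mid\mathcal K_0)$ and $\nu_1\propto e^{-\tilde V}\mathbf 1_{\mathcal K_0}$. By (F1), $\nu_1$ has a polynomial Poincaré constant. Together with (6), this shows that
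$$\|\nu_0-\nu_1\|_{\rm TV}^2\le\operatorname{Var}_{\nu_1}\sqrt{\mathrm d\nu_0/\mathrm d\nu_1}$$
is negligible.

**Step 3: truncation.** Put $\tilde g_i=\tilde h_i-\langle\beta_i,z\rangle$. These functions are convex and $4$-Lipschitz, and $\tilde V=V_1+\frac12\sum_i\lambda_i\tilde g_i$ with $V_1$ convex.

The vector (5), with $\tilde g$ in place of $g$, is polynomially bounded on $\mathcal K_0$. Its second-moment matrix under $\nu_1$ therefore has norm at most $Cp^4$. By (F1), $|\langle\beta_i,z\rangle|\le Cp^3$ outside a $\nu_1$-negligible set. Hence $\max_i|\tilde g_i|<p^4$ outside such a set.

Define
$$\check g_i=\max(\tilde g_i,-p^4),\qquad\mathcal K=\mathcal K_0\cap\{\max_i\tilde g_i\le p^4\},\qquad\nu\propto e^{-V_1-\frac12\sum_i\lambda_i\check g_i}\mathbf 1_{\mathcal K}.$$
Before normalization, this multiplies the density of $\nu_1$ by a factor in $[0,1]$ that equals one outside a negligible set. Thus $\nu\le2\nu_1$, and $\|\nu-\hat\pi\|_{\rm TV}$ is negligible.

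Set $G=\mathrm I+\sum_i\lambda_i\nabla\check g_i\nabla\check g_i^{\mathsf T}$, which gives i). Theorem 2 applies to $\nu$ with functions $\check g_i/4$, weights $2\lambda_i$ and $B=p^5$. The resulting metric dominates $G/8$.

For Lipschitz $\varphi$, apply that theorem to $\chi\varphi$, where $\chi=(1-|\hat V-\tilde V|)_+$. On $\{|\hat V-\tilde V|\le1\}$ we have $\nu\le C\hat\pi$. The term containing $\nabla\chi$ is a negligible multiple of $\|\varphi\|_\infty^2$ by (6). The same holds for $|\operatorname{Var}_\nu(\chi\varphi)-\operatorname{Var}_\pi\varphi|$. This proves (2) for Lipschitz $\varphi$, and the general case follows by density. ∎

We enlarge $A$ so that $A\ge p^2$, and choose $C_1$ and $A$ so that $K=1000A$.

### A.2 Control of the residuals

**Lemma 5.** *Outside a negligible pilot event, the following hold off a $\hat\pi$-negligible set:*
$$\Big|\sum_i\lambda_i\alpha_i(\nabla e_i,0)\Big|^2_{G^{-1}}\le38\sum_i\lambda_i\alpha_i^2\quad\text{for all }\alpha\in\mathbb R^N,\qquad\max_i|e_i|<K/4 .\tag{7}$$
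*Moreover, $\|\nabla e_i\|_{L^p(\pi)}\le1+\Lambda$.*

*Proof.* The last bound follows from $\|(\hat{\mathsf C}+\tau)^{-1}\|\le\Lambda$. By (F2) we may assume $\mathsf C+\tau\preceq2(\hat{\mathsf C}+\tau)$. By (F2), Proposition 4 i) and Fubini's theorem, we may also assume that, off a negligible set,
$$\frac\Lambda M\sum_j\nabla g_{c_j}\nabla g_{c_j}^{\mathsf T}\preceq8G .$$

Fix such a point and a vector $(v,w)$ with $|(v,w)|_G\le1$. Denote derivatives in this direction by dots, and put $s=\dot{\hat z}-w$. The definition of $\hat z$ gives
$$(\hat{\mathsf C}+\tau)s=\frac1M\sum_j\dot g_{c_j}\beta_{c_j}-\tau w .$$
Pair this identity with $s$ and use Cauchy–Schwarz:
$$\Lambda|s|^2_{\hat{\mathsf C}+\tau}\le\frac\Lambda M\sum_j\dot g_{c_j}^2+|w|^2\le9 .$$
In particular, $|s|\le3$. Since $\dot e_i=\dot g_i-\langle\beta_i,s\rangle$, we get
$$|\dot e_i|\le7,\qquad\sum_i\lambda_i\dot e_i^2\le2+2\Lambda\langle s,\mathsf Cs\rangle\le38 .$$
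Duality yields the first part of (7), and also $|(\nabla e_i,0)|_{G^{-1}}\le7$.

Let $u=20\sqrt A$, and let $t$ be at least a median of $e_i$. Apply (2) to $\min\{1,(e_i-t)_+/u\}$. The exceptional set contributes a negligible amount by the moment bound on $\nabla e_i$. Thus
$$\pi(e_i\ge t+u)\le\tfrac14\pi(e_i>t)+\text{negligible}.$$
Iterate $p$ times and argue likewise for $-e_i$. Outside a negligible set, every $e_i$ is within $pu$ of its median.

The function $e_i$ minus its median does not depend on $y'$, so we may assume that $y'$ also lies outside this set. Since $e_i(y')=0$, we obtain $|e_i|\le2pu<K/4$. ∎

### A.3 Proof of Theorem 1

Ignore the size limit in step 1 for the moment. Given $x$, the multiplicities $n_i$ in $S$ are independent Poisson variables with means $a_i(x)=\lambda_i(K-\bar e_i(x))$. If $x\sim\pi$, its conditional law given $S$ is
$$\pi_S\propto\exp\Big(-U+\sum_i\lambda_i\bar e_i\Big)\prod_{i\in S}(K-\bar e_i).$$
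Let $(P^S_t)$ be the Langevin semigroup of $\pi_S$. The kernel
$$\bar R\varphi(x)=\mathbb E[P_K^S\varphi(x)\mid x]$$
leaves $\pi$ invariant.

**Contraction of $\bar R$.** Let $\varphi$ be bounded with $\pi(\varphi)=0$, and put $f(S,x)=P_K^S\varphi(x)$. The spectral theorem for each $P^S$, averaged over $S$, gives
$$\mathbb Ef^2\le\pi(\varphi^2),\qquad\mathbb E|\nabla_xf|^2\le\frac{\pi(\varphi^2)}{2K}.$$
No mixing property of $\pi_S$ is used here. Differentiating the Poisson weights,
$$\nabla\bar R\varphi=\sum_i\lambda_i\alpha_i\nabla\bar e_i+\mathbb E[\nabla_xf\mid x],\qquad\alpha_i=-\frac{\operatorname{Cov}(f,n_i\mid x)}{a_i}.$$
The variables $(n_i-a_i)/\sqrt{a_i}$ are conditionally orthonormal, and $a_i\ge\lambda_iK/2$. Bessel's inequality gives
$$\sum_i\lambda_i\alpha_i^2\le\frac2K\,\mathbb E[f^2\mid x].$$
Insert these bounds and (7) in (2). On the exceptional set, use $|f|\le\|\varphi\|_\infty$ and the moment bound of Lemma 5. For a negligible $\eta'$,
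$$\|\bar R\varphi\|_2^2\le\frac{153A}{K}\|\varphi\|_2^2+\eta'\|\varphi\|_\infty^2\le\frac14\|\varphi\|_2^2+\eta'\|\varphi\|_\infty^2 .$$
Iterating shows that $\operatorname{err}(\bar R^p)$ is negligible.

**Comparison with $R_K$.** By (1), the potential of $\pi_S$ equals $W_S$ up to a constant on the open set $\mathcal O=\{\max_i|e_i|<K/2\}$. The two diffusions can be coupled to agree until they leave $\mathcal O$.

For a stationary reversible Langevin diffusion, the Kipnis–Varadhan inequality [13] states that
$$\mathbb P\Big(\sup_{t\le K}|u(X_t)|\ge1\Big)\le C\big(\mathbb Eu(X_0)^2+K\,\mathbb E|\nabla u(X_0)|^2\big)^{1/2}.$$
Apply it conditionally on $S$ to
$$u=\min\{1,(4\max_i|e_i|/K-1)_+\},$$
which equals one outside $\mathcal O$. After averaging over $S$ with Jensen's inequality, both expectations are under $\pi$. They are negligible by Lemma 5. The probability of exceeding the size limit in step 1 is also negligible.

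Started from $\pi$, the two chains thus agree for $p$ steps outside a negligible event. Hence $\operatorname{err}((R_K)^p)$ is negligible. For $C_0$ large, this error and the total probability of the discarded pilot events are both at most $\varepsilon$. The number of observations read is at most $M+4pK\Lambda\le5pK\Lambda$. ∎

## B Proofs of Section 3.2

### B.1 Two auxiliary lemmas

**Lemma 6.** *Let $\mu\propto e^{-V-W}\mathbf 1_{\mathcal K}$, with $V,W$ convex and $W$ of class $C^2$. If $0<\rho\le c/(\log(2n)\|\operatorname{Cov}\mu\|)$, then for Lipschitz $\varphi$,*
$$\operatorname{Var}_\mu\varphi\le2\int|\nabla\varphi|^2_{(\nabla^2W+\rho)^{-1}}\,\mathrm d\mu .$$

*Proof.* By approximation, assume that $V$, $\varphi$ and $\partial\mathcal K$ are smooth. Solve $-\mathcal Lu=\varphi-\mu(\varphi)$, where $\mathcal L$ is the Langevin generator with Neumann boundary conditions. Then
$$\operatorname{Var}_\mu\varphi=\mu((\mathcal Lu)^2)=\mu(\langle\nabla\varphi,\nabla u\rangle).$$
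The Bochner–Reilly formula on a convex domain gives $\mu((\mathcal Lu)^2)\ge\mu(\langle\nabla u,\nabla^2W\nabla u\rangle)$. The spectral gap from (F1) gives $\mu((\mathcal Lu)^2)\ge\rho\,\mu(|\nabla u|^2)$. Add these two inequalities and apply Cauchy–Schwarz to the last expression for the variance. ∎

**Lemma 7.** *Let $q\ge3$ be an integer, $H\succ0$, and $\Delta$ a symmetric matrix with $\pm\Delta\preceq H/(2q)$. Then*
$$\operatorname{Tr}(H+\Delta)^q-\operatorname{Tr}H^q-q\operatorname{Tr}(H^{q-1}\Delta)\le24q^2\operatorname{Tr}(H^{q-2}\Delta^2).$$

*Proof.* Put $H_s=H+s\Delta$ for $s\in[0,1]$. In an eigenbasis of $H_s$, the weighted arithmetic–geometric mean inequality gives
$$\partial_s^2\operatorname{Tr}H_s^q\le q^2\operatorname{Tr}(H_s^{q-2}\Delta^2).$$

For $r>0$, let $P$ be the spectral projection of $H_s$ on $[r,\infty)$, and $Q$ that of $H$ on $(0,(1-1/q)r)$. If $H_sv=\alpha v$ and $Hw=\alpha'w$, then $(\alpha-\alpha')\langle v,w\rangle=s\langle v,\Delta w\rangle$. Hence
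$$\|PQ\|_F\le(q/r)\|P\Delta\|_F .$$
Also $\|Q\Delta Q\|\le r/(2q)$. From
$$P\Delta=PQ^\perp\Delta+PQ\Delta Q^\perp+PQ\,Q\Delta Q$$
we get $\|P\Delta\|_F\le2\|Q^\perp\Delta\|_F+\frac12\|P\Delta\|_F$. Thus $\|P\Delta\|_F^2\le16\|Q^\perp\Delta\|_F^2$.

Integrating against $(q-2)r^{q-3}\,\mathrm dr$ gives $\operatorname{Tr}(H_s^{q-2}\Delta^2)\le16e\operatorname{Tr}(H^{q-2}\Delta^2)$. Taylor's formula finishes the proof. ∎

### B.2 Localization by Poisson observations

We use the notation of Theorem 2, with $\Lambda=\sum_i\lambda_i$ and $\mathcal E_\mu(\varphi)=\int|\nabla\varphi|^2_{G^{-1}}\,\mathrm d\mu$. Mollification preserves convexity and the Lipschitz bound, and the gradients converge almost everywhere. After doubling $B$, we may therefore assume that the $g_i$ are smooth. Note that $G=DF^{\mathsf T}DF\preceq(1+\Lambda)\mathrm I$ and $\operatorname{diam}F(\mathcal K)\le e^{3p}$.

For an absolute constant $C_2$ to be chosen, set
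$$a=Be^{C_2\sqrt{p\log p}},\qquad L=a^2 .$$
For large $p$, the number $a$ exceeds any fixed power of $p$.

Let $X\sim\mu$ be supported on $\mathcal K$. Given $X$, let index $i$ arrive at the times of a Poisson process of rate $\lambda_iL(L-g_i(X))$, independently over $i$. Let $S_t$ be the multiset of arrivals up to time $t$, and $(\mathcal F_t)$ their filtration. The law of $X$ given $\mathcal F_t$ is
$$\mu_t\propto\mu\cdot\exp\Big(tL\sum_i\lambda_ig_i\Big)\prod_{i\in S_t}(L-g_i).\tag{8}$$

Write $\tilde F=F-\mu_t(F)$ and $\Gamma_t=\mu_t(\tilde F\tilde F^{\mathsf T})$. Call $\mu_t$ *$\psi$-regular* if
$$\operatorname{Var}_{\mu_t}\varphi\le\psi\,\mathcal E_{\mu_t}(\varphi)+1$$
for every $\varphi=\langle\tilde F,Q\tilde F\rangle$ with $Q$ symmetric and $\|Q\|_F\le1$.

**Lemma 8.** *Suppose $\|\Gamma_t\|\le a$.*

*i) For fixed bounded $\varphi$, the drift of $\operatorname{Var}_{\mu_t}\varphi$ lies between $-2a\operatorname{Var}_{\mu_t}\varphi$ and $0$.*

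*ii) If $\mu_t$ is $\psi$-regular, $\psi\ge1$, and $3\le q\le p^3$ is an integer, the drift of $\Phi_t=\operatorname{Tr}(\mathrm I+\Gamma_t)^q$ is at most $Cq^2\psi\,\Phi_t$.*

*Proof.* Put $m_i=\mu_t(g_i)$ and $\hat g_i=(g_i-m_i)/(L-m_i)$. In the filtration $(\mathcal F_t)$, index $i$ arrives at rate $r_i=\lambda_iL(L-m_i)$, and its arrival multiplies $\mu_t$ by $1-\hat g_i$. We have
$$|\hat g_i|\le4/a,\qquad r_i/(L-m_i)^2\le2\lambda_i .$$

i) Both $\mu_t(\varphi)$ and $\mu_t(\varphi^2)$ are martingales. The drift is therefore $-\sum_ir_i\mu_t(\varphi\hat g_i)^2$. Its absolute value is at most
$$2|\mu_t(\varphi\tilde F)|^2\le2\|\Gamma_t\|\operatorname{Var}_{\mu_t}\varphi .$$

ii) Put $H=\mathrm I+\Gamma_t$, $u_i=\mu_t(\tilde F\hat g_i)$ and $E_i=\mu_t(\tilde F\tilde F^{\mathsf T}\hat g_i)$. Between arrivals, $\dot\Gamma_t=\sum_ir_iE_i$. At an arrival of $i$, the matrix $\Gamma_t$ jumps by $\Delta_i=-E_i-u_iu_i^{\mathsf T}$, and
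$$\pm\Delta_i\preceq(8/a)\Gamma_t\preceq H/(2q).$$
The first-order part of the drift of $\Phi_t$ is $-q\sum_ir_i\langle u_i,H^{q-1}u_i\rangle\le0$. By Lemma 7, the drift is at most
$$48q^2\sum_ir_i\Big(\operatorname{Tr}(H^{q-2}E_i^2)+|u_i|^2\langle u_i,H^{q-2}u_i\rangle\Big).\tag{9}$$
Since $|u_i|^2\le16/a\le1$ and $\sum_ir_iu_iu_i^{\mathsf T}\preceq2\Gamma_t^2$, the second terms in the sum total at most $2\Phi_t$.

For the first terms, diagonalize $H$, with eigenvalues $1\le s_1\le s_2\le\cdots$. In this basis put $\xi_{jkl}=\mu_t(\tilde F_j\tilde F_k\tilde F_l)$. By symmetry of $\xi$,
$$\sum_ir_i\operatorname{Tr}(H^{q-2}E_i^2)\le2\sum_{j,k,l}s_j^{q-2}\xi_{jkl}^2\le6\sum_js_j^{q-2}\sum_{k,l\le j}\xi_{jkl}^2 .$$
Let $Q$ be symmetric, supported on the first $j$ coordinates, with $\|Q\|_F=1$. Put $\varphi=\langle\tilde F,Q\tilde F\rangle$. Since $DF\,G^{-1}DF^{\mathsf T}$ is an orthogonal projection,
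$$\mathcal E_{\mu_t}(\varphi)\le4\mu_t(|Q\tilde F|^2)\le4s_j .$$
Cauchy–Schwarz and regularity give $\mu_t(\tilde F_j\varphi)^2\le s_j(4\psi s_j+1)$. Maximizing over $Q$ yields $\sum_{k,l\le j}\xi_{jkl}^2\le5\psi s_j^2$. Substitution in (9) proves the claim. ∎

### B.3 Proof of Theorem 2

Let $k_*=6p$. For $0\le k\le k_*$, let $\mathcal C_k$ be the class of probability measures
$$\mu\propto\exp\Big(-V'-\frac k{k_*}\sum_i\lambda_ig_i\Big)\mathbf 1_{\mathcal K},\qquad V'\text{ convex},\qquad\|\operatorname{Cov}_\mu F\|\le B\Big(2-\frac k{k_*}\Big).$$
These classes decrease with $k$, and $\nu\in\mathcal C_{k_*}$. We prove by induction that every $\mu\in\mathcal C_k$ satisfies
$$\operatorname{Var}_\mu\varphi\le\psi_k\mathcal E_\mu(\varphi)+e^{-20p}\|\varphi\|_\infty^2,\qquad\psi_k=\max(2^{-k}e^{4p},a^4).\tag{10}$$
Since $\psi_{k_*}=a^4$, this proves the theorem. The case $k=0$ follows from (F1), the diameter bound and $G\preceq(1+\Lambda)\mathrm I$.

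Assume (10) for $k$, and let $\mu\in\mathcal C_{k+1}$. Write $\psi=\psi_k$. If $\psi=a^4$ there is nothing to prove. Otherwise set
$$t_1=\frac1{p^6\psi},\qquad t_2=\frac{128}\psi,\qquad\rho=\frac c{ap},$$
with $c$ small enough for Lemma 6. For large $p$ we have $t_2\le\rho$, $at_2\le1/4$ and $Lt_2\le1/k_*$.

Each function $-\log(L-g_i)$ is convex. By (8), for $t\le t_2$ the measure $\mu_t$ has the form required in $\mathcal C_k$. It belongs to $\mathcal C_k$ as long as its covariance satisfies the stated bound.

**Curvature supplied by the arrivals.** The Hessian of $-\sum_{i\in S_t}\log(L-g_i)$ dominates
$$J_t=\sum_{i\in S_t}\frac{\nabla g_i\nabla g_i^{\mathsf T}}{(L-g_i)^2}.$$
Given $X$, the matrix $J_t(X)$ is a Poisson sum with summands of norm at most $4/L^2$ and mean at least $\frac t2(G(X)-\mathrm I)$.

Let $\mathcal B$ be the event that $J_t(X)+\rho\succeq\frac t8G(X)$ fails for some $t\in[t_1,t_2]$. Apply (F2) at the $O(\log p)$ times $2^jt_1$ and use monotonicity of $J_t$. This gives
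$$\mathbb P(\mathcal B\mid X)\le Cn(\log p)\,e^{-\rho L^2/32}\le e^{-60p}.\tag{11}$$
If $t\in[t_1,t_2]$ and $\|\Gamma_t\|\le a$, Lemma 6 yields
$$\operatorname{Var}_{\mu_t}\varphi\le\frac{16}t\mathcal E_{\mu_t}(\varphi)+\frac2\rho\,\mathbb E\big[|\nabla\varphi(X)|^2\mathbf 1_{\mathcal B}\mid\mathcal F_t\big].\tag{12}$$

**The covariance stays bounded.** Let $\sigma$ be the first time at which one of the following occurs:

- (a) $\mathbb P(\mathcal B\mid\mathcal F_t)>e^{-30p}$;
- (b) $t\le t_1$ and $\|\Gamma_t\|>B(2-k/k_*)$;
- (c) $t>t_1$ and $\|\Gamma_t\|>a$.

By (11) and Doob's inequality, stopping through (a) has probability at most $e^{-30p}$.

Before $\sigma\wedge t_1$, the induction hypothesis makes $\mu_t$ $\psi$-regular, because the relevant quadratic forms are bounded by $e^{6p}$. Apply Lemma 8 with $q=p^3$, so that $q^2\psi t_1=1$. By optional stopping, stopping through (b) has probability at most
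$$C(n+N)\Big(1+\frac1{3k_*}\Big)^{-p^3}\le e^{-30p}.$$

For $t_1\le t<\sigma\wedge t_2$, the last term of (12) is at most one for these quadratic forms. Indeed, their squared gradients are at most $4e^{6p}(1+\Lambda)$, and (a) has not occurred. Thus $\mu_t$ is $(16/t)$-regular.

Now apply Lemma 8 with $q=\lceil\sqrt{p/\log p}\rceil$. Stopping through (c) by time $t_2$ has probability at most
$$(n+N)\Big(\frac{3B}a\Big)^q\Big(\frac{t_2}{t_1}\Big)^{Cq^2}\le e^{(C'-C_2)p},$$
where $C'$ is absolute and does not depend on $C_2$. Choose $C_2=C'+30$. Altogether,
$$\mathbb P(\sigma\le t_2)\le3e^{-30p}.$$

**Conclusion.** Lemma 8 i) and $at_2\le1/4$ give
$$\mathbb E\operatorname{Var}_{\mu_{\sigma\wedge t_2}}\varphi\ge\tfrac12\operatorname{Var}_\mu\varphi .$$
On $\{\sigma>t_2\}$ use (12), and note that $\mathbb E\,\mathcal E_{\mu_{t_2}}(\varphi)=\mathcal E_\mu(\varphi)$. By (11), the expectation of the last term of (12) is at most
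$$2\rho^{-1}e^{-60p}(1+\Lambda)\,\mathcal E_\mu(\varphi)\le\mathcal E_\mu(\varphi).$$
Therefore
$$\operatorname{Var}_\mu\varphi\le\Big(\frac{32}{t_2}+2\Big)\mathcal E_\mu(\varphi)+6e^{-30p}\|\varphi\|_\infty^2 .$$
Since $32/t_2+2\le\psi/2$, this is (10) for $k+1$. ∎

## C Proofs of Section 3.3

All $o(1)$ terms refer to $T\to\infty$, uniformly in $N$ and in the procedure.

### C.1 The datasets

Take $d$ as in Theorem 3. Put $\delta=\log T$ in case i), and $\delta=N^{-1/2}\log T$ in case ii). With $\omega^2=160\log T/d$, define
$$\phi(x)=\bigotimes_{l=1}^d(\cos\omega x_l,\sin\omega x_l),\qquad \xi_i(x)=\langle Z_i,\phi(x)\rangle,$$
where $Z_1,\dots,Z_N$ are independent standard Gaussian vectors in $\mathbb R^{2^d}$. Each field has covariance
$$k(x,x')=\prod_l\cos\omega(x_l-x_l')=\mathbb E\cos\big(\omega\langle\epsilon,x-x'\rangle\big),\tag{13}$$
with $\epsilon$ uniform on $\{-1,1\}^d$.

In case i), set $U_0=0$ and $U_i=|x|^2/(2N)+\delta\xi_i$. In case ii), set $U_0=|x|^2/2$ and $U_i=\delta\xi_i$. In both cases,
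$$U=|x|^2/2+\delta\sum_i\xi_i .$$

For $j=1,2$ and unit vectors $u$, (13) shows that the process $\omega^{-j}D^j\xi_i(x)[u^{\otimes j}]$ has bounded variance and canonical distance at most $C(\omega|x-x'|+|u-u'|)$. It is periodic in $x$, so its covering numbers at scale $r\le1$ are at most $(C\sqrt d/r)^{2d}$. Dudley's bound and Gaussian concentration give, with probability $1-o(1)$,
$$\sup_x\|D^j\xi(x)\|\le C\omega^j\sqrt{d\log d}\qquad(j=1,2)\tag{14}$$
simultaneously for $\xi=\xi_1,\dots,\xi_N$ and $\xi=N^{-1/2}\sum_i\xi_i$. Our families consist of the realizations satisfying (14).

In case i), $\|\delta\nabla^2\xi_i\|\le1/(2N)$, so H1 holds. In both cases $\nabla^2U\succeq\mathrm I/2$, and we take $\Sigma=2\mathrm I$ and $b_i=0$. By (14), $|\nabla\xi_i|\le C\log T$. This gives $\Lambda\le C\sqrt N\log^2T$ in case ii). In case i), strong convexity also gives
$$\|\,|x|\,\|_{L^p(\pi)}\le C\big(N\log^2T+\sqrt{d+p}\big),$$
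and hence $\Lambda\le CN\log^3T$.

### C.2 Sets of large posterior probability

Let $\gamma=\mathcal N(0,\mathrm I)$. Write $\pi=\ell\gamma/\mathcal Z$, where
$$\ell=\exp\Big(-\delta\sum_i\xi_i-N\delta^2/2\Big),\qquad\mathcal Z=\gamma(\ell).$$
Under $\gamma\otimes\gamma$, at least $d/4$ coordinates satisfy $1\le|x_l-x_l'|\le2$, except with probability $e^{-cd}$. On this event $|k|\le e^{-\omega^2d/8}=T^{-20}$. Since $N\delta^2=o(d)$,
$$\mathbb E\mathcal Z=1,\qquad\mathbb E\mathcal Z^2=\gamma^{\otimes2}(e^{N\delta^2k})=1+o(1),\qquad\gamma^{\otimes2}(k^2e^{N\delta^2k})=o(1).$$
Consequently,
$$\mathbb E|\mathcal Z-1|=o(1),\qquad\mathbb E\,\pi^{\otimes2}(k^2)=o(1).\tag{15}$$

The first stage reveals $P_iZ_i$, where $P_i$ is an adaptively chosen orthogonal projection of rank at most $T(d+1)\le T^4$. By successive Gaussian conditioning, the unrevealed components remain independent standard Gaussians on the orthogonal complements. Put
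$$\mu_i(x)=\langle P_iZ_i,\phi(x)\rangle,\qquad v_i(x)=|P_i\phi(x)|^2,$$
$$\mathcal A=\{x:\ |\mu_i(x)|\le T^{-2}\text{ and }v_i(x)\le T^{-4}\text{ for all }i\}.$$

The variance decomposition gives $\mathbb E\mu_i(x)^2=\mathbb Ev_i(x)$. Also,
$$\|\gamma(\phi\phi^{\mathsf T})\|\le\gamma^{\otimes2}(k^2)^{1/2}\le2T^{-20},$$
so $\gamma(v_i)\le2T^{-16}$. By Markov's inequality, $\mathbb E\gamma(\mathcal A^c)=o(1)$. On $\mathcal A$, the conditional expectation of $\ell$ given the first stage is
$$\exp\Big(-\delta\sum_i\mu_i-\frac{\delta^2}2\sum_iv_i\Big)=1+o(1).$$
Together with (15), this gives $\mathbb E\pi(\mathcal A)=1-o(1)$.

Define $\mathcal D=\{\max_i\xi_i\le-\delta/2\}$ in case i), and $\mathcal D=\{\sum_i\xi_i\le-N\delta/2\}$ in case ii). After tilting by $\ell(x)$, the variables $\xi_i(x)$ are independent $\mathcal N(-\delta,1)$. Gaussian tails and (15) give
$$\mathbb E\pi(\mathcal A\cap\mathcal D)=1-o(1).\tag{16}$$

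### C.3 Proof of Theorem 3

Draw the dataset, run the first stage, and draw $X_0\sim\pi$ and $X_1\sim R(X_0,\cdot)$. Consider the event
$$\mathcal G=\{X_1\in\mathcal A\cap\mathcal D,\ |k(X_0,X_1)|\le1/4\}.$$

By (13), $k^2$ is an average of functions of the form
$$\cos\langle w,x\rangle\cos\langle w,x'\rangle+\sin\langle w,x\rangle\sin\langle w,x'\rangle .$$
Condition on the dataset and the first stage. If $\operatorname{err}(R)\le1/100$, the expectation of $k^2(X_0,X_1)$ is at most $\pi^{\otimes2}(k^2)+2/100$. Also, $X_1\in\mathcal A\cap\mathcal D$ with probability at least $\pi(\mathcal A\cap\mathcal D)-1/100$. By (15), (16) and Markov's inequality, a valid procedure has
$$\mathbb P(\mathcal G)\ge1/3-o(1).\tag{17}$$

We now show that $\mathbb P(\mathcal G)=o(1)$ if $q$ is below the stated threshold. By (15), the joint law of $(X_0,Z_1,\dots,Z_N)$ is within $o(1)$ in total variation of the following law: draw $X_0\sim\gamma$, and then independently $Z_i\sim\mathcal N(-\delta\phi(X_0),\mathrm I)$. We work under this law.

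Given $X_0$ and the first stage, $\xi_i=m_i+\eta_i$. The $\eta_i$ are independent centered Gaussian fields with covariance dominated by $k$, and
$$m_i(x)=\mu_i(x)-\delta k(X_0,x)+\delta\langle\phi(X_0),P_i\phi(x)\rangle .$$
If $x\in\mathcal A$ and $|k(X_0,x)|\le1/4$, then $m_i(x)\ge-\delta/3$ for every $i$.

*Case i).* If $q<N$, some observation $i$ is unread. Given everything the procedure has seen, $\eta_i(X_1)$ is centered Gaussian with variance at most one. The event $\mathcal G$ requires $\eta_i(X_1)\le-\delta/6$, which has probability $o(1)$.

*Case ii).* Suppose $q<N/\log^7T$, and let $J$ be the set of observations read. The event $\mathcal G$ requires
$$\sum_i\eta_i(X_1)\le-\sqrt N\log T/6 .$$
The sum over $i\notin J$ is conditionally centered Gaussian with variance at most $N$.

Each newly read field is, given the past, centered Gaussian with covariance dominated by $k$. By iterated conditioning, $\sum_{i\in J}\eta_i(x)$ is sub-Gaussian with variance proxy $q$, and its increments have proxy $q\min(4,\omega^2|x-x'|^2)$. Dudley's bound on the torus gives
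$$\mathbb E\sup_x\Big|\sum_{i\in J}\eta_i(x)\Big|\le C\sqrt{qd\log d}\le C\sqrt N .$$
Markov's inequality again yields $\mathbb P(\mathcal G)=o(1)$.

Both cases contradict (17). ∎
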